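# How Many Random Projections Keep a Linear Dynamical System Reachable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiple-input linear dynamical system (LDS) can be approximated by an average of single-input LDS, each fed a random projection of the input. We ask how far the projected systems are from being unreachable. Suppose the original system is robustly reachable, and its transition matrix is far from having an eigenspace of dimension greater than $m$. In exact arithmetic, $m$ projections preserve reachability. Our first result is that $m+1$ random projections preserve an inverse-polynomial distance to unreachability. Our second is that $m$ projections, however they are chosen, may leave an exponentially small distance. For LDS which convolve along $q$ axes, the threshold is exactly $m+q$. We also show that the distance left by the best single projection is NP-hard to approximate, and that a weak random feedback makes one random projection enough.

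## 1. Introduction

An LDS updates its state by $s_{t+1}=As_t+Bx_t$. It is *reachable* if the inputs can drive the state anywhere. Kaul (2019) proposes reachable single-input, single-output (SISO) LDS as a primitive for sequence models. To handle vector inputs, he draws normal vectors $r$, feeds $r^Tx_t$ to the system $(A,Br)$, and averages the outputs. His Proposition 2 states that these projected systems are almost surely reachable.

That statement needs a hypothesis, as $A=I_2/2$, $B=I_2$ shows. The correct version is classical: $m$ generic projections preserve reachability exactly when every eigenspace of $A$ has dimension at most $m$ (Wonham, 1985). After a suitable state feedback, one projection always suffices (Heymann, 1968).

However, parameters are rounded and estimated, so reachability is useful only if it survives perturbation. The standard measure is the distance to the nearest unreachable system (Paige, 1981; Eising, 1984), which also appears in learning theory (Tsiamis & Pappas, 2021). Earlier work treats reachability when $A$ itself is random (O'Rourke & Touri, 2015; Leventides et al., 2020), the hardness of finding sparse input vectors (Olshevsky, 2014), and the conditioning of individual eigenvalues of randomly projected pencils (Kressner & Plestenjak, 2023). We know of no work which asks how many projections preserve this distance for a given, arbitrary system.

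### 1.1. Our Contributions

The answer differs from the classical one. We state it for LDS with $n$ states, $d$ inputs and $q$ axes; time series have $q=1$ and images have $q=2$. Section 2 defines two quantities. The *margin* $\mu(A,B)$ is the distance to unreachability. The *gap* $\delta_m(A)$ is the distance to having an eigenspace of dimension greater than $m$. Both must be large if $m$ projections are to leave a large margin. When they are, $m+q$ random projections succeed. Throughout, $c$ denotes a universal constant.

**Proposition 1.** *Suppose $\|B\|\le1$, $\mu(A,B)\ge\mu$ and $\delta_m(A)\ge\delta$, where $\mu,\delta\in(0,1]$. Let $k=m+q$, let $R$ be a real $d\times k$ standard normal matrix, and let $Q=R/\|R\|_F$. For every $t>0$,*
$$\mathbf P\big[\mu(A,BQ)\le t\big]\le c\,k^{q+3}n^q d\,\frac{t}{\mu\delta}.$$

With one projection fewer, every choice may fail.

**Proposition 2.** *Let $m,q,h\ge1$ be integers, let $0<a<1$, and let $n=m(2h+1)^q$. There are commuting real $n\times n$ matrices $A=(A_1,\dots,A_q)$ of norm $1$, with $\delta_m(A)\ge a^2/(2h+1)$, such that every real or complex $B$ with $\|B\|\le1$ and at most $m+q-1$ columns satisfies*
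$$\mu(A,B)\le\sqrt{q+1}\;a^h.$$

Every such $B$ is a projection of the system $(A,I)$, whose margin is at least $1$. So, for fixed $m$ and $q$, exactly $m+q$ projections are needed to guarantee a margin polynomial in $\mu$, $\delta$, $1/n$ and $1/d$. For example, take $m=q=1$ and $a=1/2$. Almost every single projection of $(A,I)$ is reachable, yet all those of norm at most $1$ have margin at most $2^{1-n/2}$. Two random projections have margin $\Omega(n^{-3})$ with probability $0.99$.

Some systems do have a good single projection, but they are hard to recognize.

**Proposition 3.** *Let $q=1$ and fix $\varepsilon>0$. Consider rational $A,B$ of norm at most $1$ with $\mu(A,B),\delta_1(A)\ge n^{-c}$. It is NP-hard to distinguish whether the maximum of $\mu(A,Br)$ over real $\|r\|\le1$ is at least $n^{-c}$ or at most $2^{-n^{1-\varepsilon}}$.*

Finally, Heymann's lemma does have a robust version. It needs no gap, and it repairs the SISO construction for every reachable system.

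**Proposition 4.** *Let $q=1$, $\mu(A,B)\ge\mu>0$ and $0<\gamma\le1$. Let $F\in\mathbb R^{d\times n}$ and $r\in\mathbb R^d$ be independent and standard normal. For every $t>0$,*
$$\mathbf P\big[\mu(A+\gamma BF,\,Br)\le t\ \text{ and }\ \gamma\|F\|\le1\big]\le c\,n^{7/2}\sqrt d\,\frac{t}{\gamma\mu}.$$

The count $m+q$ resembles the bound of Forster (1964) on the generators of a module, which adds the dimension of the spectrum to the number of generators needed locally. Exact eigenvalues form a finite set, of dimension zero. Approximate eigenvalues can fill an open subset of $\mathbb C^q$, even at exponentially small tolerance. Related spectral obstructions to cyclicity are known in infinite dimensions (Herrero, 1978). Our proofs use neither result.

## 2. Linear Dynamical Systems

The matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times d}$ determine the states, and the outputs are $y_t=Cs_t$. Reachability does not involve $C$. Unmarked norms are Euclidean or spectral. If $M$ has no more rows than columns, $\sigma_1(M)\le\sigma_2(M)\le\cdots$ are its singular values in **increasing** order. Thus $\sigma_1(M)=\min\|uM\|$ over complex unit row vectors $u$.

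### 2.1. Several Axes

An ordinary LDS convolves its input with the kernel $CA^\tau B$. An LDS with $q$ axes has commuting matrices $A=(A_1,\dots,A_q)$ and kernel $CA_1^{\tau_1}\cdots A_q^{\tau_q}B$ (Attasi, 1976). Tensor-product versions are used for images and video (Nguyen et al., 2022). Such a system is reachable if the columns of all the matrices $A_1^{\tau_1}\cdots A_q^{\tau_q}B$ span the state space. Write
$$L(\lambda)=[\lambda_1I-A_1,\ \dots,\ \lambda_qI-A_q],\qquad\lambda\in\mathbb C^q.$$
The row vectors annihilating that span form a subspace invariant under every $A_i$. If it is nonzero, it contains a common eigenvector. This gives the Hautus test: the system is reachable iff $[L(\lambda),B]$ has rank $n$ for every $\lambda$.

### 2.2. Margin and Gap

**Definition 1.** *The margin and, for $1\le m<n$, the gap are*
$$\mu(A,B)=\min_{\lambda}\sigma_1[L(\lambda),B],\qquad \delta_m(A)=\min_\lambda\sigma_{m+1}(L(\lambda)).$$

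By the Eckart–Young theorem, $\mu$ is the norm of the smallest perturbation which makes the Hautus test fail. Likewise, $\delta_m$ is the norm of the smallest one which creates a common left eigenspace of dimension $m+1$. If $Q$ has $m$ columns and $\|Q\|\le1$, then
$$\sigma_1[L(\lambda),BQ]\le\min\big\{\sigma_1[L(\lambda),B],\ \sigma_{m+1}(L(\lambda))\big\}.\tag{1}$$
The second bound holds because every subspace of dimension $m+1$ contains a unit $u$ with $uBQ=0$.

These perturbations may be complex and need not preserve commutativity, which only strengthens lower bounds on the margin. For ordinary LDS, an exponentially small margin also yields an exponentially small real perturbation.

**Lemma 1.** *Let $q=1$, let $A,B$ be real with $\|A\|\le1$, and suppose $0<\mu=\mu(A,B)\le1$. A real perturbation of norm at most $3\sqrt\mu$ makes $(A,B)$ unreachable.*

*Proof.* Take a unit $u$ and $\lambda$ attaining the margin, with residual $e=[uA-\lambda u,\,uB]$. Optimality gives $\lambda=uAu^*$, so $|\lambda|\le1$. After a change of phase, $u=v+iw$ with real $v\perp w$ and $\|v\|\ge\|w\|$.

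If $\|w\|\ge\sqrt\mu$, subtract $v^T\operatorname{Re}e/\|v\|^2+w^T\operatorname{Im}e/\|w\|^2$ from $[A,B]$. This removes the residual and has norm at most $\sqrt\mu$. Otherwise, the real pair $(v,\operatorname{Re}\lambda)$ has residual at most $2\sqrt\mu$. Since $\|v\|\ge1/\sqrt2$, a real rank-one perturbation of norm at most $2\sqrt{2\mu}$ removes it. □

## 3. Losing Reachability with Too Few Projections

We begin with the negative results, which show what the extra projections must overcome.

### 3.1. A Delay Line with Two Gains

Index coordinates by $0,\dots,2h$. Let $w_j=a^2$ for $j<h$, and $w_j=1$ for $h\le j<2h$. Define $S$ by $(uS)_j=w_ju_{j+1}$ for $j<2h$, and $(uS)_{2h}=0$. Then $\|S\|=1$.

For $z\in\mathbb C$, define $u(z)$ by $u_0=1$ and $u_{j+1}=zu_j/w_j$. When $a^2<|z|<1$, its entries grow until the middle coordinate and then decay, like the wave packet pseudomodes of Trefethen & Chapman (2004). We have $u_h=(z/a^2)^h$. All entries of $u(z)(zI-S)$ vanish except the last, which is $z^{h+1}u_h$. Hence
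$$\begin{aligned}\|u(z)(zI-S)\|&\le a^{h+1}\|u(z)\|&&\text{if }|z|\le a,\\ \|u(z)\|&\ge a^{-h}&&\text{if }|z|=a.\end{aligned}\tag{2}$$
So an entire disc consists of approximate eigenvalues. None of them is approximately double.

**Lemma 2.** *For every $z\in\mathbb C$, $\sigma_2(zI-S)\ge a^2/(2h+1)$.*

*Proof.* The weights are nondecreasing. Let $p$ be the number of weights which are at most $|z|$. Take any $v$ with $v_p=0$, and let $e=v(zI-S)$, so that $e_j=zv_j-w_jv_{j+1}$ for $j<2h$. Then
$$|v_j|\le|v_{j+1}|+|e_j|/a^2\quad(j<p),\qquad |v_{j+1}|\le|v_j|+|e_j|/a^2\quad(p\le j<2h).$$
Working outward from $p$ gives $|v_j|\le\|e\|_1/a^2$ for every $j$. Thus $\|v\|\le(2h+1)\|e\|/a^2$ on a subspace of codimension one, and the Courant–Fischer theorem finishes the proof. □

### 3.2. A Minimum Principle

For a single input vector $b$, consider the polynomial $u(z)b$. If it has a root in the disc, then $b$ misses an approximate eigenvector. If it has none, its modulus is smallest on the boundary, where $u(z)$ is enormous. The next lemma extends this argument to $m+q-1$ inputs.

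We use two standard facts (Rudin, 1980, Chapters 14–15). A compact analytic subset of an open set in $\mathbb C^k$ is finite. If a point is isolated in its fiber under a holomorphic map $\mathbb C^k\to\mathbb C^k$, then each of its neighborhoods is mapped onto a neighborhood of its image.

**Lemma 3.** *Let $\Phi(\lambda)$ be an $m\times(m+q-1)$ polynomial matrix in $\lambda\in\mathbb C^q$, of rank $m$ throughout a closed polydisc $\Delta$. Then $\sigma_1(\Phi)$ attains its minimum over $\Delta$ on the topological boundary.*

*Proof.* Suppose the minimum $\beta>0$ is attained only in the interior. Choose $\lambda_0\in\Delta$ and a unit $\eta_0$ such that $w=\eta_0\Phi(\lambda_0)$ has norm $\beta$. Let $H=\eta_0+\eta_0^\perp$. The map $\Psi(\lambda,\eta)=\eta\Phi(\lambda)$ on $\mathbb C^q\times H$ is holomorphic, and its domain and target both have dimension $m+q-1$. On $\Delta\times H$,
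$$\|\Psi(\lambda,\eta)\|\ge\beta\|\eta\|\ge\beta.$$
Equality throughout forces $\eta=\eta_0$ and forces $\lambda$ to be a minimizer. So the fiber over $w$ in $\operatorname{int}\Delta\times H$ is compact, hence finite. The image of $\operatorname{int}\Delta\times H$ therefore contains a neighborhood of $w$. This includes points of norm less than $\beta$, a contradiction. □

*Proof of Proposition 2.* On $(\mathbb R^{2h+1})^{\otimes q}\otimes\mathbb R^m$, let $A_i$ act as $S$ on factor $i$ and as the identity on the others. Each eigenvalue of $L(\lambda)L(\lambda)^*$ is a sum of one squared singular value from each $\lambda_iI-S$, and each such choice occurs $m$ times. Lemma 2 gives $\delta_m(A)\ge a^2/(2h+1)$.

Pad $B$ with zeros to $m+q-1$ columns. Let $\Delta=\{\lambda:\max_i|\lambda_i|\le a\}$ and
$$\Phi(\lambda)=\big(u(\lambda_1)\otimes\cdots\otimes u(\lambda_q)\otimes I_m\big)B.$$
For $\lambda\in\Delta$ and a unit $\eta$, put $v=u(\lambda_1)\otimes\cdots\otimes u(\lambda_q)\otimes\eta$. Then $vB=\eta\Phi(\lambda)$, and (2) gives $\|vL(\lambda)\|\le\sqrt q\,a^{h+1}\|v\|$. It suffices to arrange $\|vB\|\le a^h\|v\|$.

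If $\Phi$ loses rank in $\Delta$, we can make $vB=0$. Otherwise Lemma 3 provides a boundary point $\lambda$ and a unit $\eta$ with $\|vB\|\le\sigma_1(\Phi(0))\le1$. At that point some $|\lambda_i|$ equals $a$. Every factor of $v$ has norm at least $1$, so $\|v\|\ge a^{-h}$ by (2). □

The example does not rely on noncommuting perturbations, since a small change to each copy of $S$ makes $u(\lambda_i)$ an exact eigenvector. Nor does it rely on singularity. The matrices $(A_i+I)/3$ are invertible strict contractions, and their margin and gap differ from the original ones by at most a factor of $3$.

For $m=q=1$, the rate is of the right order. Let $\|A\|,\|B\|\le1$, with margin at least $\mu$ and gap at least $\delta$, and let $r$ be a uniform unit vector. Each unit left eigenvector $u_i$ has $\|u_iB\|\ge\mu$. Since $\mathbf P[|r_1|\le x]\le\sqrt d\,x$, with probability at least $1/2$ all of them satisfy $|u_iBr|\ge\beta:=\mu/(3n\sqrt d)$.

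Suppose a unit vector has residual $t$ against $[\lambda_iI-A,Br]$. Its component orthogonal to $u_i$ has norm at most $t/\delta$, so its component along $u_i$ has norm at most $2t/(\delta\beta)$. Thus $t\ge\tau:=\delta\beta/3$. Within $\tau/2$ of an eigenvalue, the least residual remains at least $\tau/2$. Elsewhere in $|\lambda|\le2$,
$$\sigma_1(\lambda I-A)\ge|\det(\lambda I-A)|/3^{n-1}\ge(\tau/6)^n,$$
and $\sigma_1(\lambda I-A)\ge1$ for $|\lambda|>2$. So $\mu(A,Br)\ge n^{-O(n)}$ when $\mu$, $\delta$ and $1/d$ are inverse-polynomial. Proposition 2 with $a=1/n$ matches this.

### 3.3. Choosing the Best Projection

*Proof of Proposition 3.* Given triples from $\{1,\dots,d-1\}$, it is NP-hard to decide whether the elements can be given signs so that no triple is monochromatic (Lovász, 1973). For $r=(r_0,\dots,r_{d-1})$, list the following pairs of linear forms $(\alpha_l,\beta_l)$, for $l=1,\dots,K$:

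- $(r_0,r_i)$ and $(r_i,r_0)$ for each element $i$;
- $(r_0,\,r_i+r_j+r_k)$ for each triple $\{i,j,k\}$.

Let $J$ be the $h\times h$ shift, with $(uJ)_j=u_{j+1}$ and last entry zero. Put $A=\bigoplus_l(4lI+J)$. Define $B$ so that block $l$ of $Br$ is $(\alpha_l,\beta_l,0,\dots,0)^T$. Then $\|B\|\le2\sqrt K$. Take $h=(2K)^{\lceil1/\varepsilon\rceil}$, so $n=Kh$. At the end we divide both matrices by $4K+1$. This makes their norms at most $1$ and divides all margins and gaps by $4K+1$.

*Unsatisfiable instances.* Suppose $|\alpha_l|>\frac23|\beta_l|$ for every $l$. Then every $|r_i|>\frac23|r_0|>0$, and every triple sums to less than $\frac32|r_0|$ in modulus. The signs of $r$ would solve the instance. So for every real $r$, some $l$ and some $|z|\le2/3$ satisfy $\alpha_l+z\beta_l=0$. The vector $(1,z,\dots,z^{h-1})$ in block $l$, with $\lambda=4l+z$, gives
$$\mu(A,Br)\le(2/3)^h\le2^{-n^{1-\varepsilon}}.$$

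*A local bound.* Given $\lambda$, choose $l$ minimizing $|\lambda-4l|$ and put $z=\lambda-4l$. We claim
$$\|r\|\le1\ \text{ and }\ |\alpha_l|\ge\max\{|\beta_l|,d^{-1/2}\}\quad\Longrightarrow\quad\sigma_1[\lambda I-A,Br]\ge n^{-O(1)}.\tag{3}$$
Let a unit $u$ have residual $t$. The other blocks of $\lambda I-A$ have $\sigma_1\ge1$, so the part of $u$ outside block $l$ has norm at most $t$. The part $v$ inside it satisfies
$$\|v(zI-J)\|\le t,\qquad|\alpha_lv_0+\beta_lv_1|\le(1+2\sqrt K)t.$$
If $|z|\ge1-1/h$, then $\|(zI-J)^{-1}\|\le\sum_{j=1}^h|z|^{-j}\le4h$, so $\|v\|\le4ht$. Otherwise $|\alpha_l+z\beta_l|\ge|\alpha_l|/h$. Together with $|v_1-zv_0|\le t$, this gives $|v_0|\le h\big((1+2\sqrt K)\sqrt d+1\big)t$. The recurrence then gives $|v_j|\le|v_0|+\sqrt h\,t$ for all $j$. In both cases $1=\|u\|\le n^{O(1)}t$, proving (3).

*Satisfiable instances.* Take $r_0=d^{-1/2}$ and $r_i=\pm d^{-1/2}$ according to a solution. This $r$ meets the hypothesis of (3) for every $l$, so $\mu(A,Br)\ge n^{-O(1)}$.

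*The promise.* In any instance and for each $l$, some coordinate vector $r$ has $\alpha_l=1$ and $\beta_l=0$. Applying (3) and (1) at each $\lambda$ gives $\mu(A,B),\delta_1(A)\ge n^{-O(1)}$. □

## 4. Keeping Reachability with Extra Projections

We first explain why a union bound is insufficient. We then prove a bound for polynomial families of vectors, and place the approximate eigenvectors near such a family. All events below are semialgebraic, hence measurable.

### 4.1. The Obstacle

Take $m=q=1$ and two real projections. At a fixed $\lambda$, there is essentially one approximate eigenvector $u$. The probability that $\|uBR\|\le t$ can be of order $t^2$, since $uB$ may be nearly a multiple of a real vector. A $t$-net of the possible $\lambda$ has about $t^{-2}$ points, so the two factors cancel. Checking only the exact eigenvalues is not enough either, as Section 3 shows. We need to treat every $\lambda$ at once.

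### 4.2. Polynomial Families

Bounding the probability of ill-conditioning by the volume of a tube around a variety is a method of Demmel (1988) and Bürgisser et al. (2008). We need a version in which the random point is real and the nearby zero may be complex.

**Lemma 4.** *Let $p$ be a nonzero polynomial on $\mathbb C^k$ of degree at most $D$, and let $\xi\in\mathbb R^k$ be standard normal. The probability that $p$ has a complex zero within distance $s$ of $\xi$ is at most $5Dk^{3/2}s$.*

*Proof.* Let $\rho=2\sqrt k\,s$, and let $\omega$ be independent and uniform on the unit torus in $\mathbb C^k$. Define the $j$th slice of $p$ by fixing each coordinate $i\ne j$ at $\xi_i+\rho\omega_i$. For every $\xi$, this univariate polynomial is nonzero for almost every $\omega$. Let $\nu_j(\xi,\omega)$ count its roots, with multiplicity, at distance at most $\rho$ from $\xi_j$. The slice does not depend on $\xi_j$, so
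$$\mathbf E\,\nu_j\le 2\rho D/\sqrt{2\pi}.\tag{4}$$
We show that a zero within $s$ of $\xi$ forces $\sum_j\mathbf E_\omega\nu_j\ge1/3$. The lemma then follows from (4) and Markov's inequality.

Write the zero as $\xi+\rho b$, so $\|b\|_1\le1/2$. Let $\phi$ act coordinatewise by the disc automorphisms $\phi_j(z_j)=(z_j+b_j)/(1+\bar b_jz_j)$. Then
$$H(z)=p(\xi+\rho\phi(z))\prod_j(1+\bar b_jz_j)^D$$
is a nonzero polynomial with $H(0)=0$. Its Ronkin function
$$\psi(x)=\mathbf E_\omega\log|H(e^{x_1}\omega_1,\dots,e^{x_k}\omega_k)|$$
is finite and convex on $\mathbb R^k$ (see Passare & Rullgård, 2004).

Jensen's formula identifies the one-sided derivatives of $\psi$ at $0$. Root counts are bounded by the degree, so limits and expectations may be exchanged. In coordinate direction $j$, the derivative is the mean number of roots of the $j$th slice of $H$ in the closed unit disc, which is $\mathbf E_\omega\nu_j(\xi,\phi(\omega))$. In direction $(1,\dots,1)$, it is the mean number of roots of $z\mapsto H(z\omega)$ in that disc, which is at least $1$. Directional derivatives of a convex function are subadditive, so
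$$\sum_j\mathbf E_\omega\,\nu_j(\xi,\phi(\omega))\ge1.$$
The density of $\phi(\omega)$ on the torus is a product of Poisson kernels. It is at most $\prod_j\frac{1+|b_j|}{1-|b_j|}\le3^{2\|b\|_1}\le3$, which proves the claim. □

**Lemma 5.** *Let $k=m+q$. Let $N(\lambda)$ and $M(\lambda)$ be $m\times d$ and $m\times k$ matrices of complex polynomials in $\lambda\in\mathbb C^q$, of degree less than $\ell$. Let $R$ be a real $d\times k$ standard normal matrix. The probability that some $\lambda\in\mathbb C^q$ and row vector $\eta\in\mathbb C^m$ satisfy*
$$\eta N(\lambda)\ne0,\qquad\|\eta(N(\lambda)R-M(\lambda))\|\le s\,\|\eta N(\lambda)\|\tag{5}$$
*is at most $54\,\ell^qk^{q+5/2}\sqrt d\,s$.*

*Proof.* Fix a real unit column vector $g$. Write $R=R_\perp-g\xi$, where $\xi=-g^TR$ is standard normal and independent of $R_\perp$. Condition on $R_\perp$, and define polynomials in $(\lambda,\eta)$ by
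$$f_0=\eta Ng,\qquad f=(f_1,\dots,f_k)=\eta(NR_\perp-M).$$
Then $\eta(NR-M)=f-f_0\xi$.

The usual dimension count gives a relation among them. Forms of degree $D$ in $k+1$ variables span a space of dimension $\binom{D+k}{k}$. Substituting $(f_0,f)$ produces a polynomial which is homogeneous of degree $D$ in $\eta$ and has degree less than $\ell D$ in each $\lambda_i$. Such polynomials span a space of dimension $\binom{D+m-1}{m-1}(\ell D)^q$. With $D=\ell^qk^{q+1}$,
$$\binom{D+k}{k}\Big/\binom{D+m-1}{m-1}=\prod_{i=m}^k\frac{D+i}{i}>\Big(\frac Dk\Big)^{q+1}=(\ell D)^q.$$
So some nonzero form $P$ of degree $D$ has $P(f_0,f)\equiv0$. The nonzero polynomial $p=P(1,\cdot)$ vanishes at $f/f_0$ whenever $f_0\ne0$, and it does not depend on $\xi$. By Lemma 4, the event
$$\exists\,\lambda,\eta:\quad\eta Ng\ne0,\qquad\|\eta(NR-M)\|\le2\sqrt d\,s\,|\eta Ng|\tag{6}$$
has probability at most $10Dk^{3/2}\sqrt d\,s$.

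Now draw $g$ independently, with independent uniform entries $\pm d^{-1/2}$. For any fixed complex $v\neq0$, we have $\mathbf E|vg|^2=\|v\|^2/d$ and $\mathbf E|vg|^4\le3\|v\|^4/d^2$. The Paley–Zygmund inequality gives $|vg|\ge\|v\|/(2\sqrt d)$ with probability at least $3/16$. So for each $R$ satisfying (5), event (6) has probability at least $3/16$ over $g$. Fubini's theorem finishes the proof. □

### 4.3. Explicit Approximate Eigenvectors

The singular vectors of $L(\lambda)$ are not polynomial in $\lambda$, so Lemma 5 does not apply to them. We replace them by cofactors of a random matrix, which is used only in the analysis.

Let $G\in\mathbb C^{qn\times(n-m)}$ and $G'\in\mathbb C^{n\times m}$ be standard complex normal, independent of each other and of $R$. Let $Y(\lambda)$ be the last $m$ rows of the adjugate of $[L(\lambda)G,\,G']$. Its entries are polynomials of degree less than $n$. Whenever $[L(\lambda)G,G']$ is invertible, the rows of $Y(\lambda)$ span the left kernel of $L(\lambda)G$.

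**Lemma 6.** *Fix $\lambda$, a unit $u$, and matrices with $\|B\|\le1$ and $\|Q\|_F\le1$. Suppose $\|uL(\lambda)\|\le t$ and $\sigma_{m+1}(L(\lambda))\ge\delta>0$. With probability at least $1/2$ over $(G,G')$, some $u'=\eta Y(\lambda)$ satisfies*
$$\|(u'-u)B\|\le17\sqrt d\,t/\delta,\qquad\|(u'-u)BQ\|\le17t/\delta.$$

*Proof.* Write the singular value decomposition as $L=U_1\Sigma_1V_1^*+U_2\Sigma_2V_2^*$, with the $m$ smallest singular values in $\Sigma_1$. Let $u_1=uU_1U_1^*$. Then $\|u-u_1\|\le t/\delta$ and $\tau:=\|u_1L\|\le t$.

The matrix $G_2=V_2^*G$ is square and standard complex normal. Since $U_2^*LG=\Sigma_2G_2$, the matrix $LG$ almost surely has full column rank, and $[LG,G']$ is almost surely invertible. If $\tau=0$, take $u'=u_1$. Otherwise $u_1LG=\tau w$, where $w$ is a standard complex normal row vector. It is determined by $V_1^*G$, so it is independent of $G_2$. Put
$$u'=u_1-\tau\,wG_2^{-1}\Sigma_2^{-1}U_2^*.$$
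Then $u'LG=0$, so $u'$ is in the row space of $Y(\lambda)$.

The vector $(1,-wG_2^{-1})$ spans the left kernel of the matrix obtained by stacking $w$ on $G_2$. By unitary invariance, this kernel is a uniformly random line. So $wG_2^{-1}$ has the law of $z/z_0$, where $(z_0,z)$ is standard complex normal. Each of the inequalities
$$|z_0|\ge\tfrac14,\qquad\|z\Sigma_2^{-1}U_2^*B\|\le4\sqrt d/\delta,\qquad\|z\Sigma_2^{-1}U_2^*BQ\|\le4/\delta$$
fails with probability at most $1/16$. For the first, $|z_0|^2$ is exponential with mean $1$. For the others, apply Markov's inequality to the squared norms, using $\|B\|_F\le\sqrt d$ and $\|BQ\|_F\le1$. When all three hold, the triangle inequality gives the result. □

*Proof of Proposition 1.* We may assume $t\le\mu\delta/(36\sqrt d)$, since otherwise the bound exceeds $1$ for $c\ge36$. Let $E$ be the event $\mu(A,BQ)\le t$. It depends only on $Q$, which is independent of $\|R\|_F$. So $E'=E\cap\{\|R\|_F^2\le2dk\}$ has probability at least $\mathbf P(E)/2$.

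Fix $R\in E'$, and choose $\lambda$ and a unit $u$ with $\|uL(\lambda)\|\le t$ and $\|uBQ\|\le t$. The original margin gives $\|uB\|\ge\mu-t$. By Lemma 6, with probability at least $1/2$ over $(G,G')$, some $u'=\eta Y(\lambda)$ has
$$\|u'B\|\ge\mu-18\sqrt d\,t/\delta\ge\mu/2,\qquad\|u'BR\|\le18\sqrt{2dk}\,t/\delta.$$
This is event (5) with $N=YB$, $M=0$, $\ell=n$ and $s=36\sqrt{2dk}\,t/(\mu\delta)$. Its probability over $(R,G,G')$ is therefore at least $\mathbf P(E)/4$. Conditioning instead on $(G,G')$, Lemma 5 gives
$$\mathbf P(E)/4\le54\,n^qk^{q+5/2}\sqrt d\cdot36\sqrt{2dk}\,\frac{t}{\mu\delta}.\qquad\square$$

The dependence on the product $\mu\delta$ cannot be improved. Take $m=q=1$, $A=\operatorname{diag}(0,2\delta,-2\delta)$ and $B=\operatorname{diag}(\mu,1,1)$, which have margin $\mu$ and gap $\delta$. Let $R_1$ be the first row of $R$ and $R_2$ the remaining square block. The vector $u=(1,-\mu R_1R_2^{-1})$ has $uBR=0$. So $\mu(A,BQ)\le2\mu\delta\|R_1R_2^{-1}\|$, which is $O(\mu\delta)$ with probability $0.99$.

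### 4.4. Feedback in Place of Projections

*Proof of Proposition 4.* We may assume $t\le\mu/2$. On the stated event, some $\lambda$ and unit $u$ satisfy $\|u[\lambda I-A-\gamma BF,\ Br]\|\le t$. Since $\gamma\|F\|\le1$,
$$\mu\le\|u(\lambda I-A)\|+\|uB\|\le t+2\|uB\|,$$
so $\|uB\|\ge\mu/4$. Apply Lemma 5 with $m=n$, $q=1$, $\ell=2$ and
$$N=B,\qquad R=[F,\ r],\qquad M(\lambda)=[(\lambda I-A)/\gamma,\ 0].$$
We have $\|u(NR-M)\|\le t/\gamma$, so (5) holds with $s=4t/(\gamma\mu)$. Its probability is at most $432(n+1)^{7/2}\sqrt d\,t/(\gamma\mu)$. □

This leaves two ways to make Kaul's construction robustly reachable.

**Two inputs per system.** If $\delta_1(A)$ is not small, group the projections in pairs, and feed $(r^Tx_t,r'^Tx_t)$ to $(A,B[r,r'],C)$. By linearity, its output is the sum of the two SISO outputs, so the estimator is unchanged. Proposition 1 bounds the margin, because $\mu(A,BR)\ge\min\{1,\|R\|_F\}\,\mu(A,BQ)$.

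**One input with feedback.** For arbitrary $A$, feed $r^Tx_t$ to $(A+\gamma BF,Br,C)$. Proposition 4 bounds the margin. If $\|A\|<1$, $\|B\|\le1$ and $\gamma\|F\|\le(1-\|A\|)/2$, then
$$\sum_{\tau\ge0}\|(A+\gamma BF)^\tau-A^\tau\|\le\sum_{\tau\ge0}\Big((\|A\|+\gamma\|F\|)^\tau-\|A\|^\tau\Big)\le\frac{2\gamma\|F\|}{(1-\|A\|)^2}.$$
So on bounded inputs, the outputs change by $O(\gamma)$ uniformly over time.

## 5. Future Work

The threshold $m+q$ and the factor $\mu\delta$ are sharp, but we have not optimized the powers of $n$, $d$ and $k$. For $q>1$, Proposition 2 gives a margin exponentially small in $n^{1/q}$, and worse examples may exist. Proposition 4 has no immediate analogue for several axes, because feedback can destroy commutativity. Finally, a large margin says that reachability survives perturbation. It does not say that every state can be reached with little input energy, which is governed by the Gramian and is not addressed here.
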